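# LOG-CONVEXITY OF GITTINS INDICES WITH EXPONENTIAL AND POISSON REWARDS

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed prior mean, the Gittins index of a Bayesian bandit is known to decrease as the prior weight grows. We determine its curvature in two non-Gaussian models. For exponential or gamma rewards, in discrete or continuous time, the excess of the index over the prior mean is log-convex in the prior weight. It follows that the gamma-exponential stopping boundary of Ding and Ryzhov, which looked concave in their computations, is concave on the logit scale. It is itself concave beyond an explicit point, but is not concave near its left endpoint if the discount rate is below $\pi^2/6$. For Poisson rewards in continuous time, the index is log-convex in the prior weight, and the boundary is a concave function of the shape parameter at every discount rate. We also prove that the optimal value of a bandit with several exponential arms is jointly log-convex in the prior weights.

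*Keywords:* Gittins indices; optimal learning; free boundary; log-convexity; complete monotonicity

2020 Mathematics Subject Classification: Primary 60G40; Secondary 62L05, 60E15

## 1. Introduction

In a Bayesian *multi-armed bandit* problem (Gittins *et al.* (2011)), a decision-maker repeatedly chooses among alternatives whose mean rewards are unknown. With independent priors and geometric discounting, it is optimal to choose the alternative with the largest Gittins index. Under a conjugate prior, this index depends on the prior mean and on the *prior weight*, the number of observations that the prior is worth. The excess of the index over the mean, called the *learning component*, measures what the decision-maker will pay for the chance to learn.

Gittins and Wang (1992) showed, for Bernoulli and Gaussian rewards among others, that the learning component decreases with the prior weight. Yao (2006) refined this in the Gaussian case. Yu (2011) proved that, for all exponential families with conjugate priors, the value of a bandit is decreasing in each prior weight and convex in each prior mean. Recently, Bayraktar and Wang (2026) obtained the corresponding two properties of the posterior transition kernels under general priors, including Lévy observation models. All of these results are of first order in the weight. To our knowledge, the second-order question has not been studied: does the incentive to explore fall at a diminishing rate?

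The work of Ding and Ryzhov (2016) gives a concrete reason to ask. They interpolated exponential and Poisson rewards by conditional Lévy processes, and identified the level curves of the index with the free boundaries of partial integro-differential equations. They showed that these curves are continuous and monotone, and remarked that their computed gamma-exponential curves looked concave. Curvature of a stopping boundary is delicate even for diffusions. For the American put, it was settled by Ekström (2004) and Chen *et al.* (2008) using parabolic equations.

The difficulty here is that the prior weight changes both the law of the observations and the response of the posterior mean to them. We therefore construct the posterior means for all weights from a single sequence of innovations. In this construction, the gain from any monotone stopping rule is a *completely monotone* function of the weight. We then freeze the rule that is optimal at one weight and use it at all the others. This last step is the usual envelope argument, which Bayraktar and Wang (2026) apply to events defined by the observations themselves.

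Our contributions are as follows:

1. for exponential and gamma rewards, in discrete and continuous time, we prove that the learning component is log-convex in the prior weight (Theorem 4.1);

2. we show in what sense the concavity observed by Ding and Ryzhov (2016) holds, and that it fails near the left endpoint (Theorem 4.2);

3. for Poisson rewards in continuous time, we prove that the index is log-convex in the prior weight, and that the boundary is concave in the shape parameter (Theorem 4.3);

4. we prove joint log-convexity of the value of a bandit with several exponential arms (Theorem 5.1);

5. we show that the logarithm cannot be improved to a power, and that even convexity fails for Bernoulli rewards (Proposition 5.1).

Thus curvature, unlike monotonicity, depends on the family of reward distributions.

## 2. Gittins indices under gamma priors

Section 2.1 describes the two learning models. Section 2.2 defines the indices and states the standard facts that we use.

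### 2.1. The learning models

Let $\lambda\sim\mathrm{gamma}(a,b)$, with shape $a$ and rate $b$. Let $(X_s)$ be the cumulative reward process and $(\mathcal F_s)$ its usual filtration. We write $\mu$ for the true mean reward, $m$ for the prior mean, and $t$ for the prior weight.

In the *gamma-exponential* model, $X$ is conditionally a gamma process with $X_s\sim\mathrm{gamma}(s,\lambda)$. Here $\mu=1/\lambda$, $t=a-1>0$, and $m=b/t$. In the *gamma-Poisson* model, $X$ is conditionally a Poisson process with rate $\lambda$. Here $\mu=\lambda$, $t=b$, and $m=a/b$. In both models,
$$m_s=\mathbb E[\mu\mid\mathcal F_s]=\frac{tm+X_s}{t+s}$$
converges to $\mu$ almost surely (a.s.) and in $L^1$.

In the gamma-exponential model, put $b_s=b+X_s$. Given $\mathcal F_s$, the variables $G=\lambda(X_{s+h}-X_s)$ and $G'=\lambda b_s$ are independent, with laws $\mathrm{gamma}(h,1)$ and $\mathrm{gamma}(t+s+1,1)$. Hence $b_{s+h}/b_s$ is independent of $\mathcal F_s$, and
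$$\frac{b_{s+h}}{b_s}=1+\frac{G}{G'},\qquad \frac{b_s}{b_{s+h}}\sim\mathrm{beta}(t+s+1,h).\tag{2.1}$$

### 2.2. Indices in discrete and continuous time

Fix a discount rate $c>0$. Stopping times may be infinite, and discounted terms vanish at infinity. Let $\mathcal T_0$ consist of the stopping times with $\mathbb P(\tau>0)>0$. For $h>0$, let $\mathcal T_h$ consist of those with values in $\{h,2h,\dots,\infty\}$. Define
$$R_h(t,m)=\sup_{\tau\in\mathcal T_h}\frac{\mathbb E\int_0^\tau e^{-cs}m_s\,ds}{\mathbb E\int_0^\tau e^{-cs}\,ds}=\sup_{\tau\in\mathcal T_h}\frac{\mathbb E[(1-e^{-c\tau})\mu]}{\mathbb E[1-e^{-c\tau}]}.\tag{2.2}$$
Then $R_1$ is the classical Gittins index with discount factor $\gamma=e^{-c}$, and $R_0$ is the index of Ding and Ryzhov (2016). In the gamma-exponential model, $hR_h$ is the classical index for gamma rewards with known shape $h$ and discount factor $e^{-ch}$.

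By (2.1), the law of $(m_s/m)$ in the gamma-exponential model does not depend on $m$. This gives the scaling property of Gittins and Wang (1992), which we write as
$$R_h(t,m)=m(1+L_h(t)).$$
The learning component is thus $mL_h(t)$.

We use two classical facts. They hold because the discounted sum of rewards is integrable; see Gittins *et al.* (2011, Chapter 2) and Mandelbaum (1986).

**(F1)** For $h>0$, the value (2.2) is the same in every filtration in which $(m_{nh})_{n\ge0}$ is Markov with the given transition law. It is attained by stopping at the first $nh$, $n\ge1$, such that $R_h(t+nh,m_{nh})\le R_h(t,m)$.

**(F2)** With independent arms and geometric discounting, it is optimal always to choose an arm of largest index.

## 3. A completely monotone coupling

A finite function on $(0,\infty)$ is *completely monotone* (CM) if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. This class is closed under sums, products, exponentiation, and shifts $t\mapsto t+s$ with $s\ge0$. It is also closed under mixtures and pointwise limits, provided that these are finite; see Schilling *et al.* (2012, Chapter 1).

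A CM function is nonnegative, nonincreasing, and log-convex, where we count the zero function as log-convex. Sums and suprema of log-convex functions are log-convex. For functions of several variables, 'increasing' means measurable and nondecreasing in each coordinate.

### 3.1. A product rule

**Lemma 3.1.** *Fix $h>0$ and write $t_j=t+jh$. Let $\xi_1,\xi_2,\dots$ be independent random vectors, each with at most countably many coordinates. Suppose that $B_j(t)$ is a function of $(t,\xi_j)$ such that*

(a) *$t\mapsto B_j(t)$ is a.s. CM, and $\mathbb EB_j(t)=t_j/t_{j-1}$;*

(b) *$t\mapsto\mathbb E[f(\xi_j)(t_{j-1}B_j(t)-t_j)]$ is CM for every bounded increasing $f\ge0$.*

*Put $M_n(t)=(t/t_n)\prod_{j\le n}B_j(t)$. Then $t\mapsto\mathbb E[H(M_n(t)-1)]$ is CM for every bounded increasing function $H\ge0$ of $(\xi_1,\xi_2,\dots)$.*

*Proof.* The quantity $(t_j/t_n)\prod_{j<i\le n}B_i(t)$ equals $M_n(t)$ at $j=0$ and equals 1 at $j=n$. Telescoping gives
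$$M_n(t)-1=\sum_{j=1}^n\big(t_{j-1}B_j(t)-t_j\big)\,\frac1{t_n}\prod_{j<i\le n}B_i(t).$$
Each term is integrable by (a) and independence. Multiply the $j$th term by $H$ and integrate over $\xi_j$, holding the other vectors fixed. By (b), the result is a CM function times $t_n^{-1}\prod_{j<i\le n}B_i(t)$, which is a.s. CM by (a). Integration over the other vectors and summation over $j$ preserve complete monotonicity. □

### 3.2. Construction of the posterior means

We begin with $h=1$. Let $E_1,E_2,\dots$ be independent standard exponential variables, and set
$$Z_n(t)=\frac{t}{t+n}\exp\bigg(\sum_{j=1}^n\frac{E_j}{t+j}\bigg),\qquad Z_\infty(t)=\limsup_{n\to\infty}Z_n(t).\tag{3.1}$$
Since $e^{-E_j/(t+j)}\sim\mathrm{beta}(t+j,1)$, it follows from (2.1) that $(Z_n(t))$ has the law of $(m_n/m)$ in the gamma-exponential model. Hence $Z_n(t)\to Z_\infty(t)$ a.s. and in $L^1$, and $t/Z_\infty(t)\sim\mathrm{gamma}(t+1,1)$. This representation of a gamma variable is classical; see Gordon (1994).

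**Lemma 3.2.** *For every $n\le\infty$ and every bounded increasing function $H\ge0$ of $(E_j)$, the function $t\mapsto\mathbb E[H(Z_n(t)-1)]$ is CM. Moreover, $t\mapsto Z_\infty(t)/t$ is a.s. CM.*

*Proof.* We apply Lemma 3.1 with $B_j(t)=e^{E_j/(t+j)}$. Condition (a) is immediate. Up to a null set, a bounded increasing $f\ge0$ on $(0,\infty)$ is a nonnegative mixture of indicators of intervals $(d,\infty)$ with $d\ge0$. Writing $u=t+j$, we have
$$\mathbb E\big[\mathbf 1_{\{E_j>d\}}\big((u-1)e^{E_j/u}-u\big)\big]=ue^{-d}(e^{d/u}-1)=e^{-d}\sum_{k\ge1}\frac{d^k}{k!\,u^{k-1}}.$$
This is CM in $t$, so (b) holds. The first claim follows for finite $n$, and then for $n=\infty$ by $L^1$ convergence.

The series $\sum_j(E_j-1)/j$ converges a.s. On that event, Abel's test shows that $\sum_j(E_j-1)/(t+j)$ converges for all $t>0$. Also, $\sum_{j\le n}(t+j)^{-1}-\log(t+n)$ converges. Thus $Z_\infty(t)/t$ is a finite pointwise limit of the CM functions $Z_n(t)/t$. □

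For a general step $h$, we use an independent copy of $Z_\infty$ at each step.

**Theorem 3.1.** *Fix $h>0$. There are independent random vectors $\xi_j$, whose laws do not depend on $t$, and variables $M_n(t)$ with the following properties.*

(i) *$M_n(t)$ is an increasing function of $\xi_1,\dots,\xi_n$. In the filtration of $(\xi_j)$, the sequence $(M_n(t))$ is Markov with the law of the gamma-exponential chain $(m_{nh}/m)$. In particular, it has a limit $M_\infty(t)$ in $L^1$.*

(ii) *For every bounded increasing function $H\ge0$ of $(\xi_j)$, the function $t\mapsto\mathbb E[H(M_\infty(t)-1)]$ is CM.*

*Proof.* Let $\xi_j=(G_j,E_{j,1},E_{j,2},\dots)$ have independent coordinates, with $G_j\sim\mathrm{gamma}(h,1)$ and each $E_{j,k}$ standard exponential. Build $Z^j_\infty$ from $(E_{j,k})_k$ as in (3.1), and set
$$B_j(t)=1+G_j\frac{Z^j_\infty(t_{j-1})}{t_{j-1}}.$$
Define $M_n(t)$ as in Lemma 3.1. Then (i) follows from (2.1), and condition (a) follows from Lemma 3.2. For condition (b), write
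$$t_{j-1}B_j(t)-t_j=G_j\big(Z_\infty^j(t_{j-1})-1\big)+(G_j-h).$$
Multiply by $f(\xi_j)$ and take expectations. The first term gives a CM function, by Lemma 3.2 applied conditionally on $G_j$. The second gives the constant $\operatorname{cov}(f(\xi_j),G_j)$, which is nonnegative because $\mathbb E[f(\xi_j)\mid G_j]$ is increasing in $G_j$. Lemma 3.1 and $L^1$ convergence now yield (ii). □

## 4. Curvature of the index and the stopping boundary

Section 4.1 treats the gamma-exponential model. In Section 4.2 we show that the same variables $Z_n$ control the clock of the gamma-Poisson model.

### 4.1. Gamma-exponential bandits

We first bound the learning component. For $p>0$, define
$$\kappa(t,p)=\frac pt-\sum_{k\ge1}\frac{p}{(t+k)(t+k+p)}=\sum_{k\ge1}\frac{p(p+1)}{(t+k-1)(t+k)(t+k+p)}.\tag{4.1}$$
The second form follows from $1/t=\sum_{k\ge1}[(t+k-1)(t+k)]^{-1}$, and shows that $\kappa$ decreases in $t$.

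**Lemma 4.1.** *If $\kappa(t,p)\le c$, then $L_h(t)\le L_0(t)\le1/p$. In particular, $L_0(t)\le1/(ct)$ for all $t$, and $L_0(t)\le1$ whenever $t(t+1)\ge1/c$.*

*Proof.* Put $Y_s=m_s/m$ and $\varphi(x)=x^p\Gamma(x+1)/\Gamma(x+1+p)$. By (2.1) and the formula for beta moments, $Y_s^{-p}/\varphi(t+s)$ is a martingale. The series for the digamma function gives $(\log\varphi)'(x)=\kappa(x,p)$, which is at most $c$ for $x\ge t$. Hence $e^{-cs}Y_s^{-p}$ is a nonnegative supermartingale. Since $1-y\le(y^{-p}-1)/p$, optional sampling gives
$$\mathbb E[(1-e^{-c\tau})(Y_\infty-1)]=\mathbb E[e^{-c\tau}(1-Y_\tau)]\le\frac1p\,\mathbb E[1-e^{-c\tau}].$$
This proves the first claim. The others follow from $\kappa(t,p)\le p/t$ and $\kappa(t,1)=1/(t(t+1))$. □

**Theorem 4.1.** *For every $h\ge0$ and $c>0$, the function $L_h$ is positive and log-convex on $(0,\infty)$, and decreases strictly to 0. In particular, $R_h(t,m)$ is log-convex in $t$.*

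*Proof.* First let $h>0$, and use the construction of Theorem 3.1. Fix $t_*>0$ and define
$$\sigma=\inf\{n\ge1: M_n(t_*)(1+L_h(t_*+nh))\le1+L_h(t_*)\},\qquad H=1-e^{-ch\sigma}.$$
Raising any coordinate of $(\xi_j)$ cannot lower any $M_n(t_*)$, so it can only delay $\sigma$. Thus $H$ is increasing, and
$$\ell_{t_*}(t)=\frac{\mathbb E[H(M_\infty(t)-1)]}{\mathbb EH}$$
is CM by Theorem 3.1(ii). Note that the denominator does not depend on $t$.

For every $t$, the time $\sigma$ is a stopping time of a filtration in which $(M_n(t))$ is Markov. By (F1), we have $\ell_{t_*}(t)\le L_h(t)$, with equality at $t=t_*$. Therefore $L_h=\sup_{t_*}\ell_{t_*}$ is log-convex. It is positive, because the rule that stops at time $h$ if $m_h<m$, and otherwise never stops, gives the numerator $e^{-ch}\mathbb E(1-M_1(t))^+>0$.

If $\tau\in\mathcal T_0$, then $h(\lfloor\tau/h\rfloor+1)$ belongs to $\mathcal T_h$ and tends to $\tau$ as $h\downarrow0$. Dominated convergence in (2.2) gives $L_0=\sup_{h>0}L_h$. Hence $L_0$ is also positive and log-convex.

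By Lemma 4.1, each $L_h$ tends to 0 at infinity. A positive convex function with this limit is strictly decreasing. Finally, $1+L_h$ is a sum of log-convex functions. □

Theorem 4.1 can be used with tabulated indices. If $t=(1-\theta)t'+\theta t''>0$, then $L_h(t')^{1-\theta}L_h(t'')^\theta$ is an upper bound on $L_h(t)$ for $\theta\in[0,1]$, and a lower bound for all other $\theta$. This complements the bounds from monotonicity discussed by Edwards (2019).

For a retirement reward $r>0$, the free boundary in Ding and Ryzhov (2016, Theorem 4.1) is the curve on which $R_0=r$, namely
$$m^*(a)=\frac{r}{1+L_0(a-1)},\qquad a>1.$$

**Theorem 4.2.** *The gamma-exponential boundary has the following properties.*

(i) *Both $\log(m^*/(r-m^*))$ and $\log m^*$ are concave on $(1,\infty)$.*

(ii) *The boundary is strictly concave on the half-line where $m^*\ge r/2$. This half-line contains every $a>1$ with $a(a-1)\ge1/c$.*

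(iii) *If $c<\pi^2/6$, the boundary is not concave on any interval $(1,1+\varepsilon)$.*

*Proof.* The two functions in (i) are $x(a)=-\log L_0(a-1)$ and $\log r-\log(1+L_0(a-1))$. They are concave by Theorem 4.1.

For (ii), write $m^*=r/(1+e^{-x})$. The logistic function is increasing and strictly concave on $[0,\infty)$, while $x$ is concave and strictly increasing. Their composition is therefore strictly concave where $x\ge0$. The explicit range follows from Lemma 4.1.

For (iii), put $g(t)=1/(1+L_0(t))$. We first show that $g(t)/t\to c$ as $t\downarrow0$. Consider the rule that stops at a fixed time $s$ if $U=X_s/b\le1/t$, and otherwise never stops. Since $m_s/m-1=(tU-s)/(t+s)$, this rule gives
$$L_0(t)\ge\frac{e^{-cs}\,\mathbb E[(tU-s)\mathbf 1_{\{U>1/t\}}]/(t+s)}{1-e^{-cs}+e^{-cs}\,\mathbb P(U>1/t)}.$$
By (2.1), the density of $U$ is $u^{s-1}(1+u)^{-s-t-1}/\mathrm B(s,t+1)$, where $s\mathrm B(s,t+1)\to1$ as $s\downarrow0$. Divide the numerator and denominator by $s$ and let $s\downarrow0$. Dominated convergence yields
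$$L_0(t)\ge\frac{\int_{1/t}^\infty(1+u)^{-t-1}\,du}{c+\int_{1/t}^\infty u^{-1}(1+u)^{-t-1}\,du}\ge\frac{(1+1/t)^{-t}}{t(c+t)}.$$
Together with $L_0(t)\le1/(ct)$, this proves that $g(t)/t\to c$.

Next, for $t<1/c$, take $p=ct/(1-ct)$ in (4.1) to obtain
$$\kappa(t,p)=\frac{c}{1-ct}\bigg(1-t\sum_{k\ge1}\frac1{(t+k)(t+k+p)}\bigg).$$
As $t\downarrow0$, the sum tends to $\pi^2/6>c$. Thus $\kappa(t,p)<c$ for all small $t$, and Lemma 4.1 applies with a slightly larger exponent. It follows that $g(t)>p/(1+p)=ct$ for all small $t$.

If the nonnegative function $g$ were concave on $(0,\varepsilon)$, then $g(t)/t$ would be nonincreasing there, and hence at most its limit $c$ at 0. This is a contradiction. □

Ding and Ryzhov (2016) used $c=0.05$ in their computations. For that value, the exact boundary is strictly concave on $[5,\infty)$, but it is not concave on $(1,5)$.

### 4.2. Gamma-Poisson bandits

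For the gamma-Poisson model, let $\varrho(a,m)=R_0(a/m,m)$ be the index as a function of shape and mean. For $r>0$, define
$$V(a,b,r)=\sup_{\tau\ge0}\mathbb E\int_0^\tau e^{-cs}(m_s-r)\,ds.$$
Then $0\le V(a,b,r)\le a/(bc)$, and $\varrho(a,a/b)\le r$ if and only if $V(a,b,r)=0$.

The gain process is continuous on $[0,\infty]$ and dominated by an integrable variable. By the general theory of optimal stopping, it is therefore optimal to stop at the first time $s$, possibly infinite, at which $V(a+X_s,b+s,r)=0$; see Peskir and Shiryaev (2006, Section 2).

We use the classical change of time that turns a counting process into a unit-rate Poisson process. Let $N$ be such a process, with interarrival times $E_j$ and arrival times $T_k$, where $T_0=0$. Set
$$S(u)=b\bigg[\exp\bigg(\int_0^u\frac{dv}{a+N_v}\bigg)-1\bigg].\tag{4.2}$$
From a state $(a',b')$, the wait for the next reward exceeds $s$ with probability $(b'/(b'+s))^{a'}$. It is thus distributed as $b'(e^{E_1/a'}-1)$, and we may take $X_{S(u)}=N_u$.

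The clock $S$ is adapted, continuous, strictly increasing, and a.s. unbounded, with $S'(u)=1/m_{S(u)}$. Stopping times $\sigma$ of $N$ correspond to stopping times $\tau=S(\sigma)$ of $X$. Hence
$$V(a,b,r)=\sup_\sigma\mathbb E\bigg[\int_0^\sigma e^{-cS(u)}\,du-\frac rc\big(1-e^{-cS(\sigma)}\big)\bigg].\tag{4.3}$$

**Lemma 4.2.** *The function $V$ is continuous and nonincreasing in each of $b$ and $r$. The index $\varrho(a,m)$ is the unique solution $r$ of*
$$m\big(1+V(a+1,a/m,r)\big)=r.\tag{4.4}$$
*For given $a$ and $r$, this equation has a unique solution $m=m^*(a)$.*

*Proof.* The clock $S$ is proportional to $b$. The expression in (4.3) is therefore convex and nonincreasing in $b$, and it is affine and nonincreasing in $r$. Taking the supremum gives the first claim.

Before the first jump of $X$, a stopping time agrees with a constant $s\in[0,\infty]$. Conditioning on that jump gives
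$$V(a,b,r)=\sup_{s}\int_0^se^{-cv}\Big(\frac b{b+v}\Big)^a\Big\{\frac a{b+v}\big(1+V(a+1,b+v,r)\big)-r\Big\}\,dv.$$
The expression in braces is continuous and decreasing in $v$. Thus $V(a,b,r)=0$ if and only if its value at $v=0$ is nonpositive. That value is continuous and strictly decreasing in $r$, positive for small $r$, and negative for large $r$. This proves the second claim. Finally, the left-hand side of (4.4) increases continuously and strictly from 0 to $\infty$ with $m$. □

**Theorem 4.3.** *For every $a_0,m_0>0$, there is a positive, nondecreasing, concave function $J$ such that*
$$\log\varrho(a,m)\ge\log\varrho(a_0,m_0)+\frac{J(a_0)}{m_0}-\frac{J(a)}m\qquad\text{for all }a,m>0.\tag{4.5}$$
*Consequently, for every $c>0$, the gamma-Poisson index $R_0(t,m)$ is log-convex in $t$. For every $r>0$, the boundary $m^*(a)$ is concave on $(0,\infty)$.*

*Proof.* Put $r=\varrho(a,m)$, $r_0=\varrho(a_0,m_0)$, $\delta=\log(r/r_0)$, and $b_0=a_0/m_0$. Let $S$ and $S_0$ be the clocks (4.2) for the states $(a+1,a/m)$ and $(a_0+1,b_0)$, built from the same $N$. Let $\sigma$ be the first $u$ at which
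$$V(a_0+1+N_u,\,b_0+S_0(u),\,r_0)=0.$$
By (4.3) and (4.4),
$$\frac{r_0}m\ge e^{-\delta}+\mathbb E\bigg[\int_0^\sigma e^{-\delta-cS(u)}\,du-\frac{r_0}c\big(1-e^{-cS(\sigma)}\big)\bigg],$$
with equality at $(a,m)=(a_0,m_0)$. We bound each exponential below by its tangent at $(\delta,S)=(0,S_0)$. This gives
$$\frac{r_0}m\ge\frac{r_0}{m_0}-A\delta-\Psi(S)+\Psi(S_0),\tag{4.6}$$
where $A=1+\mathbb E\int_0^\sigma e^{-cS_0(u)}\,du$ and
$$\Psi(S)=\mathbb E\bigg[c\int_0^\sigma e^{-cS_0(u)}S(u)\,du+r_0e^{-cS_0(\sigma)}S(\sigma)\mathbf 1_{\{\sigma<\infty\}}\bigg].$$
Both $A$ and $\Psi(S_0)$ are finite, because $\mathbb E\int_0^\infty e^{-qS_0(u)}\,du=(a_0+1)/(b_0q)$ for every $q>0$. We show below that $\Psi(S)$ is finite too.

Substituting $S(u)=\int_0^uS'(v)\,dv$ and using Tonelli's theorem, we obtain
$$\Psi(S)=\mathbb E\int_0^\sigma S'(v)\bigg[c\int_v^\sigma e^{-cS_0(u)}\,du+r_0e^{-cS_0(\sigma)}\bigg]dv.$$
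Now condition on the history of $N$ up to $v$. On $\{v<\sigma\}$, the remainder of the rule $\sigma$ is optimal from the current state. Thus (4.3) gives $\Psi(S)=\mathbb E\int_0^\infty W(v)S'(v)\,dv$, where
$$W(v)=\mathbf 1_{\{v<\sigma\}}\,e^{-cS_0(v)}\big[r_0+cV(a_0+1+N_v,\,b_0+S_0(v),\,r_0)\big].$$

We evaluate this integral between successive jumps. By Lemma 4.2, there are constants $\beta_j$ such that $V(a_0+j,b,r_0)>0$ exactly when $b<\beta_j$. For $x_1,\dots,x_k>0$, put $y_j=b_0\exp(\sum_{i\le j}x_i/(a_0+i))$ and
$$w_k(x_1,\dots,x_k)=\mathbf 1_{\{y_j\le\beta_j\text{ for }j<k,\ y_k<\beta_k\}}\,e^{-c(y_k-b_0)}\big[r_0+cV(a_0+k,y_k,r_0)\big].$$
Each $w_k$ is bounded, nonnegative, and nonincreasing in every coordinate. For $v=T_{k-1}+x$ with $0<x<E_k$, we have
$$W(v)=w_k(E_1,\dots,E_{k-1},x),\qquad S'(v)=\frac1m\,\frac a{a+k}\exp\bigg(\sum_{j<k}\frac{E_j}{a+j}+\frac x{a+k}\bigg).$$
The last expression is $Z_k(a)/m$ with $x$ in place of $E_k$. Since $\mathbb E\int_0^{E_k}f(x)\,dx=\mathbb Ef(E_k)$ for all measurable $f\ge0$, we conclude that
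$$\Psi(S)=\frac{K(a)}m,\qquad K(a)=\sum_{k\ge1}\mathbb E[w_k(E_1,\dots,E_k)Z_k(a)].$$

Apply Lemma 3.2 with $H=\sup w_k-w_k$. It shows that the $k$th term of $K$ equals $\mathbb Ew_k$ minus a CM function of $a$. Each term is therefore nonnegative, nondecreasing, and concave. In particular, its value at $a$ is at most $\max(1,a/a_0)$ times its value at $a_0$. Since $K(a_0)=m_0\Psi(S_0)<\infty$, the function $K$ is finite, nondecreasing, and concave. Now (4.6) is precisely (4.5), with $J=(r_0+K)/A$.

Taking $m=m_0$ in (4.5) shows that $\log\varrho(\cdot,m_0)$ has a convex minorant touching it at any given point. It is therefore convex. Since $a=m_0t$, the index is log-convex in $t$.

Finally, fix a retirement reward and take $m_0=m^*(a_0)$ and $m=m^*(a)$. Then (4.5) gives
$$m^*(a)\le m^*(a_0)\frac{J(a)}{J(a_0)},$$
with equality at $a=a_0$. Thus $m^*$ is an infimum of concave functions. □

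## 5. Extensions and limitations

Section 5.1 passes from the index of one arm to the value of the whole bandit. Section 5.2 records three directions in which the results cannot be extended.

### 5.1. Bandits with several arms

Consider $I$ independent gamma-exponential arms in discrete time, with prior weights $t^i$ and means $m^i$. The reward at stage $n=0,1,\dots$ is multiplied by $d_n$. Let $\Phi$ be the optimal expected total reward.

**Theorem 5.1.** *Suppose that either*

(a) *$d_n=\gamma^n$ for some $0<\gamma<1$; or*

(b) *$I=2$, and $(d_n)$ is nonincreasing and eventually zero, with $d_0>0$.*

*Then $\log\Phi$ is jointly convex in $(t^1,\dots,t^I,\log m^1,\dots,\log m^I)$.*

*Proof.* Represent the posterior mean of arm $i$ after $n$ observations as $m^iZ_n^i(t^i)$, using (3.1) with independent sequences $(E^i_j)_j$. Let $b^i_j$ be its posterior rate parameter after $j$ observations. The innovation $E_j^i=(t^i+j)\log(b_j^i/b^i_{j-1})$ can be computed from the data. A policy expressed in terms of innovations is therefore feasible under every choice of priors.

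Fix one choice of priors, and select an optimal policy for it as follows. In case (a), use (F2) and break ties in favor of the smallest label. In case (b), choose arm 1 whenever doing so is optimal. Yu (2011, Proposition 1) proved that, for a finite nonincreasing discount sequence, the advantage of starting with one of two arms is nondecreasing in that arm's prior mean. So, in both cases, if arm $i$ is chosen in some state, it is still chosen when its posterior mean is raised and all else is unchanged.

Fix $i$ and the innovations of the other arms. The order in which those arms are chosen does not depend on the innovations of arm $i$. The policy thus traces a lattice path $(n,l)$, where $n$ counts choices of arm $i$ and $l$ counts the others. Raising the innovations of arm $i$ enlarges the set of lattice points at which it is chosen. Whenever the old and new paths meet, the new one chooses $i$ if the old one does. Hence, by every stage, the new path has chosen $i$ at least as often.

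Let $\tau_n^i$ be the stage at which arm $i$ is chosen for the $(n+1)$th time, and put $d_\infty=0$. We have shown that $H_n^i=d_{\tau_n^i}$ is increasing in the innovations of arm $i$. Under arbitrary priors, the same function of the innovations earns
$$\sum_{i=1}^I\sum_{n\ge0}m^i\,\mathbb E[H_n^iZ_n^i(t^i)].$$
By Lemma 3.2, each expectation is CM in $t^i$. Each term, and hence the sum, is jointly log-convex in the stated variables. The sum is at most $\Phi$, with equality at the priors that we fixed. Thus $\Phi$ is a supremum of log-convex functions. □

**Corollary 5.1.** *In the setting of Theorem 5.1, suppose that the prior means are equal. Then $\Phi$ is Schur-convex in the prior weights. In particular, for a given total weight, it is minimized by equal weights.*

*Proof.* The function $\Phi$ is symmetric and convex in the weights. □

### 5.2. Counterexamples

For $p>0$, concavity of $f^{-p}$ is stronger than log-convexity of $f$. Part (i) below shows that no such strengthening of Theorem 4.1 holds for all discount factors. Part (ii) rules out an extension to all exponential families. Part (iii) shows that the choice of the coordinate $a$ matters in Theorem 4.3. The proof is given in the Appendix.

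**Proposition 5.1.** (i) *Fix $p>0$. In the gamma-exponential model, if $\gamma$ is close enough to 1, then neither $L_1(t)^{-p}$ nor $R_1(t,m)^{-p}$ is concave in $t$.*

(ii) *For Bernoulli rewards with a $\mathrm{beta}(t/2,t/2)$ prior, if $\gamma$ is close enough to 1, then the Gittins index is not convex in $t$.*

(iii) *In the gamma-Poisson model with $c<r/8$, the stopping region $\{(b,m):R_0(b,m)\le r\}$ is not convex.*

## 6. Conclusion

We have shown that the Gittins index is log-convex in the prior weight in both continuous-time models of Ding and Ryzhov (2016). For exponential rewards, the same holds for the learning component, in discrete time as well, and for the value of a bandit with several arms. As a function of the shape parameter, the Poisson boundary is concave throughout. The exponential boundary is concave once it has reached half of the retirement reward, but need not be concave before that. Each of these positive results rests on the complete monotonicity in Lemma 3.2.

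Some questions remain open. We have not located the point at which the exponential boundary becomes concave, and we do not claim that the constants $1/2$ and $\pi^2/6$ are optimal. For Poisson rewards, our argument covers neither the discrete-time index nor log-convexity of the learning component.

## Appendix. Proof of Proposition 5.1

A nonnegative concave function $f$ on $(0,\infty)$ has $f(t)/t$ nonincreasing, so
$$f(2)\le4f(1/2).\tag{A.1}$$
In parts (i) and (ii), put $\varepsilon=1-\gamma$. The index is the supremum of $\mathbb E[H\mu]/\mathbb EH$ over $H=1-\gamma^\tau$ with $\tau\ge1$. Note that $\varepsilon\le H\le1$.

(i) Since $\mathbb EZ_\infty(2)^2=2$ and $H^2\le H$, the Cauchy–Schwarz inequality gives $1+L_1(2)\le(2/\varepsilon)^{1/2}$. At $t=1/2$, continue forever if $E_1>\log(1/\varepsilon)$, and otherwise stop at time 1. Then $\mathbb EH\le2\varepsilon$ and
$$\mathbb E[HZ_\infty(1/2)]\ge\mathbb E\big[Z_1(1/2)\mathbf 1_{\{E_1>\log(1/\varepsilon)\}}\big]=\varepsilon^{1/3}.$$
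Hence $1+L_1(1/2)\ge\varepsilon^{-2/3}/2$. Both $R_1(1/2,m)/R_1(2,m)$ and $L_1(1/2)/L_1(2)$ therefore tend to infinity as $\varepsilon\downarrow0$. By (A.1), concavity would bound the corresponding ratio by $4^{1/p}$.

(ii) Write $R(t)$ for the index. At $t=2$, the variable $1-\mu$ is uniform. From $H\ge\varepsilon$ we get $\mathbb E[H(1-\mu)]\ge\varepsilon/2$. From $0\le H\le1$ we get $\mathbb E[H(1-\mu)]\ge(\mathbb EH)^2/2$. The geometric mean of these bounds gives $1-R(2)\ge\varepsilon^{1/2}/2$.

At $t=1/2$, stop after the first failure, so that $\mathbb E[H\mid\mu]=\varepsilon/(1-\gamma\mu)$. Then $\mathbb E[H(1-\mu)]\le\varepsilon$, and
$$\mathbb EH\ge\tfrac12\,\mathbb P(1-\mu\le\varepsilon)\ge C\varepsilon^{1/4}$$
for a constant $C>0$. Thus $1-R(1/2)\le\varepsilon^{3/4}/C$. For small $\varepsilon$, the function $1-R$ violates (A.1).

(iii) In the state $(a',b')=(a+X_s,b+s)$, the compensator of $1/m_s=b'/a'$ grows at rate
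$$\frac1{a'}+\frac{a'}{b'}\Big(\frac{b'}{a'+1}-\frac{b'}{a'}\Big)=\frac1{m_s}\,\frac1{b'(a'+1)}.$$
So $e^{-cs}/m_s$ is a supermartingale if $cab\ge1$. The argument of Lemma 4.1 with $p=1$ then gives $R_0\le2m$. Hence $(b_1,r/2)$ lies in the stopping region, where $b_1=(2/(cr))^{1/2}$.

By the proof of Lemma 4.2, the region is described by $m(1+V(mb+1,b,r))\le r$. It contains $(b,m)$ for every $b$ and all sufficiently small $m$, so its closure contains the origin. Never stopping shows that $V(mb+1,b,r)\ge(1/b-r)/c$. Thus points of the region satisfy $m\le crb(1+O(b))$ as $b\downarrow0$.

If the region were convex, its closure would contain the segment from the origin to $(b_1,r/2)$. This segment has slope $r(cr/8)^{1/2}$, which exceeds $cr$ when $c<r/8$. This is a contradiction. □
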